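# ON THE CHOICE OF NORM IN NEAREST NEIGHBOR ENTROPY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-nearest neighbor estimators of the Shannon entropy ($\beta=1$) and of the Rényi integral $\int p^\beta$ can be computed in any norm on $\mathbb R^n$. We ask which norm gives the smallest boundary bias. Fix $n\ge2$, $k\geq 1$ and $\beta<\min(k+1,\,2+1/n)$. For the uniform distribution on a cube, we prove that the $\ell^1$ norm is the unique minimizer of the bias among all norms, for every sufficiently large sample size. The threshold $2+1/n$ cannot be raised. For a positive $C^1$ density on a bounded Lipschitz set, we give an explicit norm that minimizes the leading bias coefficient exactly on boxes and, if also $\beta\ge0$, within a factor 1.115 in general.

## 1. INTRODUCTION

Nearest neighbor distances give simple estimators of the Shannon and Rényi entropies [1, 2]. When the density jumps to zero at the edge of its support, part of each nearby neighborhood is empty, and the estimators have a bias of order $M^{-1/n}$ for $M$ points in $\mathbb R^n$. Liitiäinen, Lendasse and Corona [3] expressed this bias as a surface integral, using their expansion in [4], and cancelled it with signed weights. They used the Euclidean norm, and their first experiment was the uniform distribution on a cube.

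The interior term of the expansion depends on the norm only through the volume of its unit ball. The boundary term depends on the shape of that ball. In this paper, we ask which norm makes the boundary effect smallest.

On a cube one might expect the maximum norm, which is also a common choice in practice [5]. The answer is the $\ell^1$ norm, for all orders $\beta<2+1/n$ at which the estimator is integrable. Moreover, the best norm does not merely converge to $\ell^1$ as $M$ grows. It equals $\ell^1$ from some sample size on.

Earlier work has mostly concerned the order of the bias. Bounds covering non-Euclidean distances are given in [6, 7], and higher order weighting is developed in [8, 9]. The methods in [10, 11] adapt to the local geometry of the sample. We have not found an optimization over norms in this literature. In convex geometry, the closest results known to us are the relation between centroid and projection bodies [12] and Meyer's inequality for coordinate sections [13], whose extremal bodies are also cross-polytopes.

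Sections 2 and 3 define the estimators and compute the boundary term in an arbitrary norm. Section 4 optimizes that term. Section 5 contains the main result, the exact optimality of $\ell^1$ on the cube, and Section 6 discusses the size of the gain.

## 2. THE ESTIMATORS IN A GENERAL NORM

Throughout, $n\ge2$, $k\ge1$ and $\alpha>-nk$ are fixed, and $\beta=1-\alpha/n$. The sample $(X_i)_{i=1}^M$ is i.i.d. with density $p$ on a bounded open set $\mathcal X\subset\mathbb R^n$ with Lipschitz boundary. We assume that $p$ is the restriction of a $C^1$ function that is positive on the closure of $\mathcal X$.

We identify a norm with its unit ball $K$, an origin-symmetric convex body. The usual volume factor makes the estimators invariant under rescaling of the norm, so we always take $|K|=1$. Let $d_{i,k}$ be the $\|\cdot\|_K$-distance from $X_i$ to its $k$-th nearest neighbor. The estimators of $\int p^\beta$ and of the Shannon entropy $H$ are

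$$\hat I=\frac{\Gamma(k)\Gamma(M+\alpha/n)}{\Gamma(k+\alpha/n)\Gamma(M)}\,\frac1M\sum_{i=1}^M d_{i,k}^\alpha,\qquad 
\hat H=\frac nM\sum_{i=1}^M\log d_{i,k}+\frac{\Gamma'(M)}{\Gamma(M)}-\frac{\Gamma'(k)}{\Gamma(k)}.$$

Set $L_\alpha(t)=t^\alpha/\alpha$ for $\alpha\ne0$ and $L_0(t)=\log t$. Let $U$ be a Beta$(k,M-k)$ variable independent of the sample, and define

$$D_M(K)=E\,L_\alpha(d_{1,k})-E\,L_\alpha\big((U/p(X_1))^{1/n}\big).$$

The bias of $\hat I$ is $\alpha D_M(K)/E[U^{\alpha/n}]$. For $\alpha=0$, the bias of $\hat H$ is $nD_M(K)$. Thus comparing the biases of two norms amounts to comparing $D_M$.

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $M$.

## 3. THE BOUNDARY TERM

Put $\gamma=(\alpha+1)/n$ and

$$\Phi(q)=\int_0^q(1-t)^{-\gamma-1}dt .$$

This function is strictly convex when $\alpha>-n-1$, that is, when $\beta<2+1/n$. It is strictly concave when $\alpha<-n-1$. For a unit vector $\nu$, let

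$$T_{K,\nu}(t)=|\{y\in K:\langle y,\nu\rangle>t\}|,\qquad \sigma_K(\nu)=\int_0^\infty\Phi(T_{K,\nu}(t))\,dt .$$

With $\nu$ now the outer normal of $\mathcal X$, the boundary coefficient is

$$B(K)=\int_{\partial\mathcal X}p^{1-\gamma}\,\sigma_K(\nu)\,dS. \tag{1}$$

**Theorem 1.** *For each fixed $K$, as $M\to\infty$,*

$$D_M(K)=\frac{\Gamma(k+\gamma)}{n\Gamma(k)}\,M^{-\gamma}\big(B(K)+o(1)\big).$$

For the Euclidean norm this is the expansion of [3, 4]. Similar anisotropic limits of nonlocal functionals appear in [14]. We include the proof because its formulas are needed in Section 5.

*Proof.* Write $\varepsilon=M^{-1/n}$, $C_0=n\Gamma(k)/\Gamma(k+\gamma)$ and $b(u)=P(U>u)$. Given $X_1=x$, the probability of $d_{1,k}>r$ is $b(\int_{(x+rK)\cap\mathcal X}p)$. Hence

$$D_M(K)=\int_{\mathcal X}p(x)\int_0^\infty r^{\alpha-1}\Big[b\Big(\int_{(x+rK)\cap\mathcal X}p\Big)-b(r^np(x))\Big]dr\,dx .$$

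The substitution $r=\varepsilon s\,p(x)^{-1/n}$ gives

$$G_M(K):=C_0M^\gamma D_M(K)=\frac1\varepsilon\int_0^\infty\!\!\int_{\mathcal X}p(x)^{\beta}\,\psi_s(q_s(x))\,dx\,ds, \tag{2}$$

where

$$q_s(x)=1-\frac1{r^np(x)}\int_{(x+rK)\cap\mathcal X}p,\qquad 
\psi_s(q)=C_0s^{\alpha-1}\Big[b\Big(\frac{s^n(1-q)}M\Big)-b\Big(\frac{s^n}M\Big)\Big].$$

We have $\psi_s(0)=0$ and

$$\psi_s'(q)=\frac{C_0\Gamma(M)}{M^k\Gamma(k)\Gamma(M-k)}\,s^{\alpha+nk-1}(1-q)^{k-1}\Big(1-\frac{s^n(1-q)}M\Big)_+^{M-k-1}.$$

On any compact interval in $(-\infty,1)$, the function $\psi_s$ therefore converges in $C^2$ to a limit $\psi_s^\infty$. On such an interval, for large $M$,

$$|\psi_s'|+|\psi_s''|\le w(s):=Cs^{\alpha+nk-1}e^{-cs^n},\qquad \int_0^\infty s\,\psi_s^\infty(q)\,ds=\Phi(q). \tag{3}$$

The last identity follows by differentiating in $q$ and evaluating a Gamma integral.

The integrand in (2) vanishes when $\varepsilon s$ exceeds a constant. For the remaining $s$, the interior cone property of $\mathcal X$ keeps $q_s$ in a compact subinterval of $(-\infty,1)$. Let $q_s^0(x)$ be the fraction of $x+rK$ outside $\mathcal X$. It is supported on a layer of volume $O(\varepsilon s)$, and $q_s-q_s^0=O(\varepsilon s)$. Consequently the inner integral in (2), divided by $\varepsilon$, is bounded by $Csw(s)$. By dominated convergence we may fix $s$.

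Outside the layer, the symmetry of $K$ cancels the linear Taylor term of $p$, so that $q_s=o(\varepsilon)$ uniformly. We may thus replace $q_s$ by $q_s^0$. Cover the boundary by graph charts, take a partition of unity, and write $x=(x',F(x')-\varepsilon t)$. At each $x'$ where $F$ is differentiable, $q_s^0(x)$ tends to $T_{K,\nu}(t\nu_np^{1/n}/s)$. Since $dS=dx'/\nu_n$,

$$\frac1\varepsilon\int_{\mathcal X}p^\beta\psi_s(q_s^0)\,dx\to\int_{\partial\mathcal X}p^{1-\gamma}\int_0^\infty s\,\psi_s^\infty(T_{K,\nu}(t))\,dt\,dS .$$

Integrating in $s$ with (3) gives $G_M(K)\to B(K)$. ∎

The dependence on $k$ separates from the dependence on $K$. In particular, the weights of [3] cancel this term in every norm. Our concern is the unweighted estimator.

## 4. THE PROJECTION NORM

Define

$$N(y)=\int_{\partial\mathcal X}p^{1-\gamma}\,|\langle y,\nu\rangle|\,dS .$$

This is a norm, because the normals of $\mathcal X$ span $\mathbb R^n$. Let $K_*=\{N\le\lambda\}$, with $\lambda$ chosen so that $|K_*|=1$. For the uniform distribution on a convex set, $K_*$ is a dilate of the polar projection body of the support. Set

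$$c_-=2(n+1)\int_0^1\Phi(t^n/2)\,dt,\qquad c_+=4\int_0^1\Phi(t/2)\,dt,\qquad \kappa=c_+/c_- .$$

**Theorem 2.** *Suppose that $\alpha>-n-1$.*

*(a) For every $K$ we have $B(K_*)\le\kappa B(K)$. If also $\alpha\le n$, then $\kappa<4-2/\log2<1.115$.*

*(b) If $\mathcal X$ is a box with edges parallel to the axes, then $K_*$ is the unique minimizer of $B$. In this case $N(y)=\sum_iw_i|y_i|$, where $w_i$ is the integral of $p^{1-\gamma}$ over the two faces orthogonal to $e_i$.*

*(c) If $\mathcal X$ is a Euclidean ball and $p$ is constant on its boundary, then $K_*$ is a Euclidean ball and is the unique minimizer of $B$.*

The proof starts with a comparison of the type due to Favard and Berwald [15].

**Lemma 1.** *If $\alpha>-n-1$ and $T=T_{K,\nu}$, then*

$$c_-\int_0^\infty T\,dt\le\sigma_K(\nu)\le c_+\int_0^\infty T\,dt .$$

*Equality holds on the left if $T(t)=\frac12(1-t/h)_+^n$, and on the right if $T(t)=\frac12(1-t/h)_+$.*

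*Proof.* The equality cases are the definitions of $c_\pm$. In general, let $h=\max_{y\in K}\langle y,\nu\rangle$. By symmetry $T(0)=1/2$. The Brunn–Minkowski inequality shows that $T^{1/n}$ is concave on $[0,h]$. It also shows that the sections of $K$ decrease in area away from the origin, so $T$ is convex on $[0,\infty)$.

Choose $T_-(t)=\frac12(1-t/h_-)_+^n$ and $T_+(t)=\frac12(1-t/h_+)_+$ with the same integral as $T$. Concavity gives

$$T(t)\ge\tfrac12(1-t/h)_+^n, \tag{4}$$

and hence $h\le h_-$. The difference $T^{1/n}-T_-^{1/n}$ is concave on $[0,h]$, zero at the origin and nonpositive after $h$. Likewise, $T_+-T$ is concave on $[0,h_+]$, zero at the origin and nonpositive after $h_+$.

Thus, for each of the pairs $(T_1,T_2)=(T,T_-)$ and $(T_+,T)$, there is a $t_0$ with $T_1\ge T_2$ before $t_0$ and $T_1\le T_2$ after it. Convexity of $\Phi$ and equality of the integrals give

$$\int\big(\Phi(T_1)-\Phi(T_2)\big)dt\ge\int\big[\Phi'(T_2(t))-\Phi'(T_2(t_0))\big](T_1-T_2)\,dt\ge0 .\qquad∎$$

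*Proof of Theorem 2.* We have $\int_0^\infty T_{K,\nu}\,dt=\frac12\int_K|\langle y,\nu\rangle|\,dy$. Lemma 1 therefore yields

$$\frac{c_-}2\int_KN\le B(K)\le\frac{c_+}2\int_KN . \tag{5}$$

Since $|K|=|K_*|$,

$$\int_KN-\int_{K_*}N=\int_{K\triangle K_*}|N-\lambda|\ge0. \tag{6}$$

This is the familiar relation between centroid and projection bodies [12]. Together, (5) and (6) prove $B(K_*)\le\kappa B(K)$.

To bound $\kappa$, expand $\Phi(q)=\sum_{j\ge1}a_jq^j$, where $a_j=(\gamma+1)\cdots(\gamma+j-1)/j!>0$. Then $\kappa$ is the average of the increasing sequence

$$\frac{2(nj+1)}{(n+1)(j+1)}$$

with weights proportional to $a_j2^{-j}/(nj+1)$. Raising $\gamma$ multiplies these weights by a factor that increases with $j$, so $\kappa$ is nondecreasing in $\gamma$. It suffices to take $\alpha=n$, that is, $\gamma=1+1/n$. Direct integration then gives

$$\gamma c_-=2(n+1)(2^{1/n}-1),\qquad\gamma c_+=8n(2^{1/n}-1)-4 .$$

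Using $1/(e^x-1)\ge1/x-1/2$, we obtain

$$\kappa=\frac{4n-2/(2^{1/n}-1)}{n+1}\le\frac{n(4-2/\log2)+1}{n+1}<4-\frac2{\log2}.$$

For (b), the body $K_*$ is a double cone over each coordinate hyperplane. The left inequality in (5) is therefore an equality for $K_*$, and

$$B(K)-B(K_*)\ge\frac{c_-}2\int_{K\triangle K_*}|N-\lambda| . \tag{7}$$

The right side is positive unless $K=K_*$.

For (c), let $\nu$ be uniform on the sphere. Jensen's inequality gives

$$E\,\Phi(T_{K,\nu}(t))\ge\Phi\Big(\int_KP(\langle y,\nu\rangle>t)\,dy\Big).$$

The integrand is a nondecreasing function of $\|y\|_2$, strictly increasing beyond $t$. Among sets of volume one the integral is minimized by the ball, uniquely when $t$ is positive and smaller than its radius. For the ball, Jensen's inequality is an equality. Integration in $t$ proves the claim. ∎

## 5. EXACT OPTIMALITY ON THE CUBE

From now on the distribution is uniform on $Q=(0,1)^n$. Then $D_M(K)>0$ by (2), so minimizing $D_M$ minimizes the absolute bias. The $\ell^1$ ball of volume one is

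$$K_0=\{y:\|y\|_1\le\rho\},\qquad\rho=(n!)^{1/n}/2 .$$

**Theorem 3.** *Let the distribution be uniform on $Q$, with $n\ge2$, $k\ge1$ and $\alpha>-nk$.*

*(a) If $\alpha>-n-1$, there are $M_0$ and $c>0$, depending only on $n,k,\alpha$, such that for all $M\ge M_0$ and all origin-symmetric convex bodies $K$ of volume one,*

$$D_M(K)\ge D_M(K_0)+cM^{-\gamma}|K\triangle K_0|^2 .$$

*(b) If $\alpha<-n-1$, there is a $K$ such that $D_M(K)<D_M(K_0)$ for all large $M$.*

Part (a) includes the Shannon entropy, all the orders $0<\beta<1$ treated in [3], and $\beta=2$ when $k\ge2$. A linear change of variables gives the corresponding result for any parallelepiped.

Theorem 2 alone does not imply (a). The bound (7) is only quadratic near $K_0$, so a small finite sample correction could move the minimizer. We will show that bending the facets of $K_0$ increases $B$ to first order, while perturbations that are affine on each facet change the correction only to second order. A distinction of this kind also underlies the local minimality of the cube for the volume product [16].

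### 5.1. An Inequality on the Simplex

Let $u$ be uniform on the simplex $\Sigma=\{u\in[0,1]^n:\sum_iu_i=1\}$.

**Lemma 2.** *Let $g$ be continuous and strictly concave on $[0,1]$. There is a $c>0$ such that*

$$-E\Big[\varphi(u)\sum_{i=1}^ng(u_i)\Big]\ge c\,E|\varphi(u)|$$

*for every convex Lipschitz function $\varphi$ on $\Sigma$ that is orthogonal in $L^2$ to the affine functions.*

*Proof.* We first reduce to $g(t)=-t^2$. Write $u=u_ie_i+(1-u_i)v$, where $v$ is uniform on the face opposite $e_i$ and independent of $u_i$. It follows that $\varphi_i(t)=E[\varphi(u)\mid u_i=t]$ is convex and Lipschitz.

The density of $u_i$ is $(n-1)(1-t)^{n-2}$. Let $\tilde g$ be $g$ minus its orthogonal projection onto the affine functions for this density. Expanding $\varphi_i$ in the functions $(t-\tau)_+$ gives

$$-E[\varphi(u)g(u_i)]=\int_{(0,1)}J_g(\tau)\,\varphi_i''(d\tau),\qquad J_g(\tau)=-E[\tilde g(u_i)(u_i-\tau)_+], \tag{8}$$

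where $\varphi_i''$ is a nonnegative measure.

By orthogonality and strict concavity, $\tilde g$ has exactly two zeros $t_1<t_2$ in $(0,1)$. It is positive between them and negative outside, including at $0$ and $1$. Subtract from $(t-\tau)_+$ its affine interpolant at $t_1,t_2$. This leaves $J_g(\tau)$ unchanged and shows that $J_g(\tau)>0$ for $0<\tau<1$.

Since $\tilde g(1)<0$, the function $J_g$ has exact order $(1-\tau)^n$ near $1$. Orthogonality also gives $J_g(\tau)=-E[\tilde g(u_i)(\tau-u_i)_+]$, which has exact order $\tau^2$ near $0$. The same statements hold for $-t^2$, so $J_g\ge cJ_{-t^2}$. By (8), it remains to prove

$$E|\varphi(u)|\le C\,E\big[\varphi(u)\|u\|_2^2\big]. \tag{9}$$

By uniform approximation, followed by subtraction of the affine projection, we may assume that $\varphi$ is smooth. Extend it to the positive orthant as a homogeneous function of degree one. This extension is convex.

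Let $Z_1,\dots,Z_n$ be independent standard exponential variables. We can write $Z=(\sum_iZ_i)\,u$ with independent factors. Since $(z^2e^{-z})''=(z^2-4z+2)e^{-z}$ and $E\varphi(u)=0$, integration by parts gives

$$\sum_iE[Z_i^2\partial_{ii}\varphi(Z)]=E\Big[\varphi(Z)\sum_i(Z_i^2-4Z_i+2)\Big]=n(n+1)(n+2)\,E\big[\varphi(u)\|u\|_2^2\big]. \tag{10}$$

We next use a weighted $L^1$ Poincaré inequality, in the spirit of [17]. For a law on $(0,\infty)$ with distribution function $F$, comparison with an independent copy gives $E|f-Ef|\le2\int|f'|F(1-F)\,dz$. For both densities $\pi(z)=e^{-z}$ and $\pi(z)=ze^{-z}$, we have $F(1-F)\le Cz\pi(z)$. Averaging one coordinate at a time, every product of these laws satisfies

$$E|f-Ef|\le C\sum_jE[Z_j|\partial_jf|].$$

Apply this to $f=\partial_i\varphi$ under the density $z_ie^{-\sum_j z_j}$. In terms of the original exponential variables, we obtain constants $m_i$ with

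$$E\big[Z_i|\partial_i\varphi(Z)-m_i|\big]\le C\sum_jE\big[Z_iZ_j|\partial_{ij}\varphi(Z)|\big]\le C\sum_jE[Z_j^2\partial_{jj}\varphi(Z)] .$$

The last step uses that the Hessian is positive semidefinite. By Euler's identity, $\varphi(Z)-\langle m,Z\rangle=\sum_iZ_i(\partial_i\varphi(Z)-m_i)$. Hence (10) implies

$$E|\varphi(u)-\langle m,u\rangle|\le C\,E\big[\varphi(u)\|u\|_2^2\big].$$

Finally, subtraction of the affine projection is a bounded operator on $L^1(\Sigma)$, and it maps $\varphi-\langle m,\cdot\rangle$ to $\varphi$. This proves (9). ∎

### 5.2. The Finite Sample Correction

Fix $R>\rho$, and let $\mathcal K_R$ be the class of admissible bodies contained in $[-R,R]^n$. Having volume one, they all contain a common neighborhood of the origin. For a function $W$ on $[-R,R]^n$, let $\|W\|_{\rm Lip}$ be the sum of its supremum norm and its Lipschitz constant. We call $W$ symmetric if it is invariant under permutations and sign changes of the coordinates.

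**Lemma 3.** *Let $E_M=G_M-B$. There are symmetric functions $W_M$ with $\|W_M\|_{\rm Lip}\to0$ such that, uniformly for $K\in\mathcal K_R$,*

$$E_M(K)-E_M(K_0)=\int_KW_M-\int_{K_0}W_M+o(1)\,|K\triangle K_0|^2 .$$

*Proof.* Extend $G_M$ and $B$ to the functions $f=(1-\tau)1_{K_0}+\tau1_K$, $0\le\tau\le1$, by using in (1) and (2)

$$q_s(x)=\int f(y)\,1\{x+\varepsilon sy\notin Q\}\,dy,\qquad T_i(t)=\int f(y)\,1\{y_i>t\}\,dy .$$

The integral over $s$ can be stopped at $r_0/\varepsilon$, with $r_0$ depending only on $n$ and $R$. In this range $0\le q_s\le1-c$, so (3) applies. The first and second derivatives with respect to $f$ have the kernels ($j=1,2$)

$$G_M^{(j)}=\frac1\varepsilon\int\!\!\int_Q\psi_s^{(j)}(q_s(x))\prod_{l=1}^j1\{x+\varepsilon sy^l\notin Q\}\,dx\,ds,$$

$$B^{(j)}=\sum_{i,\pm}\int_0^\infty\Phi^{(j)}(T_i(t))\prod_{l=1}^j1\{\pm y_i^l>t\}\,dt .$$

We claim that $G_M^{(1)}-B^{(1)}\to0$ in $\|\cdot\|_{\rm Lip}$ and that $G_M^{(2)}-B^{(2)}\to0$ in the supremum norm, both uniformly in $f$.

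The set $\{x\in Q:x+\varepsilon sy\notin Q\}$ has volume $O(\varepsilon s)$. Replacing $y$ by $y'$ changes it on a set of volume $O(\varepsilon s\|y-y'\|_2)$. The contribution of each $s$ to the two norms is thus at most $Csw(s)$, and we may fix $s$.

Points farther than $\varepsilon sR$ from all faces contribute nothing. If $x$ is within this distance of exactly one face, and its distance to that face is $\varepsilon st$, then $q_s(x)=T_i(t)$ for the corresponding $i$. These points therefore give the formula for $B^{(j)}$ with $\Phi$ replaced by $(1-2\varepsilon sR)^{n-1}s\psi_s$. This function tends to $s\psi_s^\infty$ in $C^2$.

The remaining points are close to two faces and occupy volume $O(\varepsilon^2)$. Among them, the change from $y$ to $y'$ affects volume $O(\varepsilon^2\|y-y'\|_2)$. After division by $\varepsilon$, they contribute $O(\varepsilon)$ to both norms. The claim now follows from (3).

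Let $W_M=G_M^{(1)}-B^{(1)}$, evaluated at $f=1_{K_0}$. It is symmetric because of the symmetries of $Q$ and $K_0$. Taylor's formula in $\tau$ completes the proof. ∎

### 5.3. Proof of Theorem 3

For $K\in\mathcal K_R$, define $\varphi(y)=\|y\|_K-1$ on $\partial K_0$. This function is convex and Lipschitz on each facet, and $c\le1+\varphi\le C$. Let $\mu$ be the uniform probability measure on $\partial K_0$. Norms of $\varphi$ below are taken with respect to $\mu$. Let $\varphi_\perp$ be obtained from $\varphi$ by subtracting, on each facet, its orthogonal projection onto the affine functions.

Polar integration gives

$$\int_KW-\int_{K_0}W=\int\!\!\int_1^{1/(1+\varphi(y))}W(ty)\,nt^{n-1}dt\,d\mu(y)=-n\int W\varphi\,d\mu+O\big(\|W\|_{\rm Lip}\|\varphi\|_{L^2}^2\big).$$

Taking $W=1$ shows that $\int\varphi\,d\mu=O(\|\varphi\|_{L^2}^2)$. If $W$ is symmetric, its affine projection on a facet is invariant under permutations of the vertices. It is therefore a constant, the same on all facets. For symmetric $W$ we conclude that

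$$\int_KW-\int_{K_0}W=-n\int W\varphi_\perp\,d\mu+O\big(\|W\|_{\rm Lip}\|\varphi\|_{L^2}^2\big). \tag{11}$$

Polar integration also gives $|K\triangle K_0|\le C\|\varphi\|_{L^2}$.

The first derivative of $B$ at $K_0$ is the symmetric Lipschitz function

$$W_\infty(y)=\sum_{i=1}^ng(|y_i|),\qquad g(t)=\int_0^t\Phi'\big(\tfrac12(1-\tau/\rho)_+^n\big)\,d\tau .$$

*Part (a).* Here $\Phi$ is strictly convex, so $g$ is strictly concave on $[0,\rho]$. Convexity of $\Phi$ bounds $B(K)-B(K_0)$ below by $\int_KW_\infty-\int_{K_0}W_\infty$. Applying (11), and then Lemma 2 on each facet, we get

$$B(K)-B(K_0)\ge c\|\varphi_\perp\|_{L^1}-C\|\varphi\|_{L^2}^2 .$$

On the other hand, (7) in polar coordinates gives

$$B(K)-B(K_0)\ge c\|\varphi\|_{L^2}^2 .$$

A convex combination of these inequalities, with a small weight on the first, yields

$$B(K)-B(K_0)\ge c\big(\|\varphi_\perp\|_{L^1}+\|\varphi\|_{L^2}^2\big). \tag{12}$$

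By Lemma 3 and (11),

$$|E_M(K)-E_M(K_0)|\le o(1)\big(\|\varphi_\perp\|_{L^1}+\|\varphi\|_{L^2}^2\big)$$

uniformly on $\mathcal K_R$. For large $M$, this is absorbed by (12). Hence $G_M(K)-G_M(K_0)\ge c|K\triangle K_0|^2$ on $\mathcal K_R$.

It remains to treat $K\notin\mathcal K_R$. Then $h=\max_{y\in K}y_i>R$ for some $i$, and (4) gives $T_{K,e_i}(t)\ge1/4$ for $t\le h/(2n)$. Thus $q_s(x)\ge1/4$ whenever $1/2\le s\le1$ and $x_i<\varepsilon h/(4n)$. For these $s$ and large $M$ we have $\psi_s(1/4)\ge c$. Since $\psi_s$ is nonnegative and nondecreasing on $[0,1]$, formula (2) gives

$$G_M(K)\ge c\min(R,1/\varepsilon),$$

with $c$ independent of $R$ and $K$. By Theorem 1, $G_M(K_0)$ is bounded. We may therefore fix $R$ so that $G_M(K)\ge G_M(K_0)+1$ for all $K\notin\mathcal K_R$ and all large $M$. As $|K\triangle K_0|\le2$, part (a) follows.

*Part (b).* Now $\Phi$ is strictly concave and $g$ is strictly convex on $[0,\rho]$. Let $K_\tau$ be the ball of volume one for the norm $\|y\|_1+\tau\|y\|_2$. As $\tau\downarrow0$, we have $\|\varphi\|_{L^2}=O(\tau)$. We also have $\|\varphi_\perp\|_{L^1}\ge c\tau$, because the Euclidean norm is not affine on a facet. Concavity of $\Phi$, formula (11) and Lemma 2 applied to $-g$ give

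$$B(K_\tau)-B(K_0)\le\int_{K_\tau}W_\infty-\int_{K_0}W_\infty\le-c\tau+C\tau^2 .$$

Fix a small $\tau$ and apply Theorem 1. ∎

## 6. ON THE SIZE OF THE GAIN

We keep the uniform distribution on $Q$ and assume $\alpha>-n-1$. The leading bias is proportional to $B(K)M^{-1/n}$. To match its value for $\ell^1$, another norm needs $(B(K)/B(K_0))^n$ times as many points.

Let $K_\infty$ and $K_2$ be the balls of volume one for the maximum and Euclidean norms, and let $V_n$ be the volume of the Euclidean unit ball. The integral of $|y_1|$ equals $\rho/(n+1)$ over $K_0$, $1/4$ over $K_\infty$, and $2V_{n-1}V_n^{-1-1/n}/(n+1)$ over $K_2$. Lemma 1 and its equality cases give

$$\Big(\frac{B(K_\infty)}{B(K_0)}\Big)^n=\kappa^n\,\frac{(n+1)^n}{2^n\,n!},\qquad 
\Big(\frac{B(K_2)}{B(K_0)}\Big)^n\ge\frac{(4V_{n-1}/V_n)^n}{n!\,V_n}.$$

Since $\kappa\ge1$, we obtain the following lower bounds on the factor in sample size.

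| | $n=3$ | $n=6$ | $n=10$ |
|---|---|---|---|
| Maximum norm | 1.33 | 2.55 | 6.9 |
| Euclidean norm | 1.07 | 1.22 | 1.48 |

Both bounds grow exponentially with the dimension, with bases $e/2$ and $2\sqrt e/\pi$. They compare leading terms, with $M\to\infty$ for each fixed $n$.

The restriction to large samples in Theorem 3 is necessary. Take $n=M=2$ and $k=\alpha=1$. The mean Euclidean distance between two uniform points in the unit square is $(2+\sqrt2+5\log(1+\sqrt2))/15\approx0.5214$. The mean distance is therefore about $0.924$ in the norm of $K_2$, against $2\sqrt2/3\approx0.943$ in the norm of $K_0$.

## 7. CONCLUSIONS

The boundary bias of a nearest neighbor estimator determines a preferred norm. For uniform data on a cube and fixed $\beta<\min(k+1,\,2+1/n)$, this norm is exactly $\ell^1$ in all sufficiently large samples. For $2+1/n<\beta<k+1$, it is not. For positive $C^1$ densities on Lipschitz supports and nonnegative $\beta$ in the first range, the projection norm comes within 11.5% of the smallest leading coefficient.

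The choice of norm changes the constant in the bias, whereas the signed weights of [3] change its order. We have not studied the variance, computed $M_0$, or decided the finite sample problem at $\beta=2+1/n$. The exact minimizer of $B$ for supports other than parallelepipeds and ellipsoids also remains to be found.
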